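# Multiple Kernels for Multiple Tasks: The Exact Convergence Rate of the Practical Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Li, Hu and Jin [19] couple learning tasks with different kernels through a penalty in the square integrable space. Their ideal solution needs the input distribution, and their practical solution uses the empirical distribution instead. For differentiable convex losses they bound the uniform distance between the two by $O(n^{-1/4})$, with a factor $T^{5/2}$ for $T$ tasks, and they ask whether differentiability can be dropped. We determine the worst-case distance over all convex losses up to universal constants, jointly in the sample size, the number of tasks, the regularization parameters and the confidence level. With fixed regularization and bounded task degrees, the rate is $\sqrt{(\ln T)/n}$. For an individual task, the bound is governed by a diagonal entry of the inverse regularized graph Laplacian, and we show that this factor is unavoidable on every graph. The upper bound also covers the hinge loss of the SVM implementation.

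*Key words:* kernel methods, multi-task learning, square integrable space, convergence analysis, graph Laplacian, lower bounds

## 1. Introduction

This paper concerns multi-task learning in which each task has its own Reproducing Kernel Hilbert Space (RKHS). Wu et al. [19] relate such tasks by penalizing the $L^2(P)$ distances between their models, where $P$ is the input distribution. Since $P$ is unknown, it is replaced by the empirical distribution of the $n$ training inputs. Their convergence theorem [19, Theorem 4.5] says that this changes each model by $O(n^{-1/4})$ in the supremum norm when the loss is differentiable.

An example shows how much that bound leaves open. Place $T$ tasks on a ring, relate each to its two neighbors, and fix the regularization parameters. To guarantee accuracy $e$ for all tasks, the proof in [19] requires about $T^{10}/e^4$ instances. We show that order $(\ln T)/e^2$ instances suffice.

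More generally, let $\rho$ bound the weighted degrees of the task graph and let $R$ be the scale of a single-task solution; both are defined in Section 3. We prove that at confidence $1-\eta$ the worst-case distance has exact order

$$R\,\sqrt{\min\{T,1+\rho\}}\;\frac{\rho}{1+\rho}\,\min\left\{1,\sqrt{\frac{(1+\rho)\ln\big(T(1+\rho)/\eta\big)}{n}}\right\}.\tag{1}$$

There are two difficulties. Strong convexity controls only the sum of the squared errors over tasks, which loses a factor $\sqrt T$ for a single task. In addition, both solutions depend on the sample, so the penalty must be controlled uniformly over the function spaces. We handle the first by weighting the tasks with a Green's function of the graph. We handle the second with a deviation inequality whose logarithmic factor multiplies only one of its terms.

The contributions are (1) an upper bound for every task and every convex loss, which answers the question in [19, footnote 4], (2) a lower bound for every task graph and every estimation method, and (3) a matching worst-case lower bound for the practical solution, including the logarithm.

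Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 applies them to the SVM implementation, and Section 6 concludes. The appendices contain the proofs.

## 2. Related Work

Graph regularization of tasks sharing one kernel was studied in [7]. The extension to different kernels is due to [19], with conference version [20]. Their theorem is the closest result to ours, and we know of no later improvement of it. Similar penalties appear in co-regularization, where [14] bounds Rademacher complexity, and in decentralized kernel learning [9].

Recent analyses of task graphs address other errors. In [18] the graph itself is estimated, and the resulting error is propagated to the models. In [16] the asymptotic test error of each node is derived for least squares with Gaussian data. Here the graph is given and the measure in the penalty is estimated.

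Sampling only the quadratic part of a convex objective resembles the Hessian sketch of Pilanci and Wainwright [13], and we compare optimality conditions as they do. Combined with covariance concentration [11], that argument already yields the exponent $1/2$ for a fixed problem. We therefore do not regard this exponent alone as the main novelty.

Our localization adapts weighted energy and entropy estimates from elliptic theory, in the spirit of Nash [12]. A maximum principle is used for graph Laplacian regression in [8]. The matrix $\Omega$ below is the forest matrix of [5].

Our deviation inequality uses Rudelson's self-bounding argument [15] and the noncommutative Khintchine inequality [4]. Sharpening the latter through the covariance of the matrix entries is an idea of [2, 3]. We prove the one-sided version that we need. Sharp cross-covariance bounds for sub-Gaussian vectors are given in [6], whereas our features are only assumed bounded.

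## 3. Premise

### 3.1. Notations

There are $T\ge2$ tasks on a compact set $\mathcal X\subset\mathbb R^d$. The examples $(x_i,y_{1i},\dots,y_{Ti})$, $i\le n$, are i.i.d., with $x_i\sim P$ and $y_{ti}\in\{\pm1\}$. The empirical distribution of the inputs is $\hat P$, and $\mu g$ means $\int g\,d\mu$.

Task $t$ has a Mercer kernel $\kappa_t$ with $\kappa_t(x,x)\le B$ and RKHS $\mathcal H_t$. The loss $L(x,y,z)$ is finite, nonnegative, measurable and convex in $z$, with $L(x,y,0)\le U$. These conditions are all used in the proof of [19]. We assume no differentiability or Lipschitz bound. Write
$$\ell_t(f)=\frac1n\sum_{i=1}^n L(x_i,y_{ti},f(x_i)).$$
The task similarities $\delta(s,t)\in[0,1]$ are fixed and symmetric, and $\gamma_1,\gamma_2>0$ are the regularization parameters. The letters $c,C$ denote positive universal constants.

### 3.2. Task Graph

Put $w_{tt}=0$ and
$$w_{st}=\frac{\gamma_2B}{\gamma_1}\delta(s,t)\quad(s\ne t),\qquad \rho_t=\sum_sw_{st},\qquad R=\sqrt{\frac{BU}{\gamma_1}}.$$
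Let $\rho>0$ be any upper bound on $\max_t\rho_t$. Let $\mathcal L$ be the Laplacian, $(\mathcal Lz)_t=\sum_sw_{st}(z_t-z_s)$, and define
$$\Omega=(I+\mathcal L)^{-1},\qquad \nu_t=\frac1{\Omega_{tt}}=\min\{z^\top(I+\mathcal L)z:\ z_t=1\}.$$
Taking $z=\mathbf 1$ or the $t$-th unit vector gives
$$1\le\nu_t\le\min\{T,1+\rho_t\}.\tag{2}$$
One may read $\nu_t$ as the effective number of tasks that influence task $t$.

The rows of $\Omega$ sum to one because $\mathcal L\mathbf 1=0$. With $W=(w_{st})$ and $V=\operatorname{diag}(1+\rho_t)$, we have $\Omega=\sum_{k\ge0}(V^{-1}W)^kV^{-1}$. Hence $\Omega_{rt}$ is positive if $r$ and $t$ lie in the same connected component, and zero otherwise.

## 4. Our Approach

### 4.1. Ideal and Practical Solutions

The objective of [19] is
$$\sum_t\ell_t(f_t)+\gamma_1\sum_t\|f_t\|_{\kappa_t}^2+\frac{\gamma_2}2\sum_{s,t}\delta(s,t)\,\mu(f_s-f_t)^2,\qquad f_t\in\mathcal H_t.$$
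It is continuous and strongly convex, so it has a unique minimizer. The *ideal solution* $f^\star$ corresponds to $\mu=P$, and the *practical solution* $\hat f$ to $\mu=\hat P$. Both use the same empirical loss. We study
$$\Delta_t=\hat f_t-f_t^\star,\qquad D_t=\sup_{x\in\mathcal X}|\Delta_t(x)|.$$

Replace $f_t$ by $f_t/R$, $\kappa_t$ by $\kappa_t/B$, and $L(x,y,z)$ by $L(x,y,Rz)/U$. After division by $U$, the objective becomes
$$\sum_t\ell_t(f_t)+\sum_t\|f_t\|^2+\frac12\sum_{s,t}w_{st}\,\mu(f_s-f_t)^2,\tag{3}$$
with $\kappa_t(x,x)\le1$ and $\ell_t(0)\le1$. We call these *standard units* and use them in all proofs. The change is reversible, so an example in standard units gives one for any $B,U,\gamma_1$. Choosing $\gamma_2=\gamma_1\rho/B$ keeps its similarities in $[0,1]$.

For $h=(h_t)$ with $h_t\in\mathcal H_t$, define the energy seen from task $r$ by
$$\mathcal E_r^\mu(h)=\mu h_r^2+\sum_t\Omega_{rt}\Big(\|h_t\|^2+\sum_sw_{st}\,\mu(h_t-h_s)^2\Big).$$
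The first result is deterministic.

**Theorem 4.1.** *In standard units, every task $r$ satisfies $\mathcal E_r^P(f^\star)\le1$, $\mathcal E_r^{\hat P}(\hat f)\le1$, and*
$$\mathcal E_r^P(\Delta)\le2\sum_{s,t}\Omega_{rt}w_{st}\,(P-\hat P)\big[(\hat f_t-\hat f_s)\Delta_t\big].\tag{4}$$

### 4.2. Convergence of Practical Solution

The next theorem controls the right side of (4).

**Theorem 4.2.** *Let $\mathcal G$ be the RKHS of a Mercer kernel with $\kappa(x,x)\le1$. Let $a\ge1$, $\lambda\ge\max\{1,\ln a\}$, $n\ge a\lambda$, and $C_0=321$. With probability at least $1-e^{-2\lambda}$, all $g,h\in\mathcal G$ satisfy*
$$|(P-\hat P)(gh)|\le C_0\sqrt{\frac an}\,\Big(Pg^2+\frac{\|g\|^2}a\Big)^{1/2}\Big(Ph^2+\frac{\lambda\|h\|^2}a\Big)^{1/2}.\tag{5}$$

The position of $\lambda$ matters. Localization on the graph costs a factor $\ln T$ on the term $Ph^2$. Since $\lambda$ does not multiply that term, the two logarithms add.

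Define
$$\varepsilon(\rho,\lambda)=\frac\rho{1+\rho}\min\Big\{1,\sqrt{\frac{(1+\rho)\lambda}n}\Big\},\qquad \Lambda=\ln\frac{T(1+\rho)}\eta.$$

**Theorem 4.3 (Convergence Theorem).** *Let $n\ge1$ and $0<\eta\le1/2$. With probability more than $1-\eta$, simultaneously for all tasks,*
$$D_t\le\sqrt B\,\|\Delta_t\|_{\kappa_t}\le CR\sqrt{\nu_t}\;\varepsilon(\rho,\Lambda).$$
*If $n\ge4C_0^2(1+\rho)\Lambda$, then on the same event $\max_t\|\Delta_t\|_{L^2(P)}\le CR\,\varepsilon(\rho,\Lambda)$.*

By (2), $\max_tD_t$ is at most a constant times (1). Theorem 4.2 is proved in Appendix A, and Theorems 4.1 and 4.3 in Appendix B.

### 4.3. Optimality of the Rate

An *estimator* is any measurable rule that approximates $f^\star$ from the sample, the kernels, the loss and the parameters, without knowing $P$. The practical solution is one example. No estimator avoids the factor $\sqrt{\nu_t}$, on any graph.

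**Theorem 4.4.** *Fix a task graph, a task $t$, $n\ge1$ and $0<\eta\le1/20$. There are kernels and two data distributions such that, with the loss $U(y-z/R)^2$, every estimator $\tilde f$ satisfies*
$$\sup_x|\tilde f_t(x)-f_t^\star(x)|\ge cR\sqrt{\nu_t}\;\varepsilon\big(\rho_t,\ln(1/\eta)\big)$$
*with probability at least $\eta$ under one of the two distributions.*

When $\rho_t=\rho$, as for every task of a regular graph of degree $\rho$, this differs from Theorem 4.3 only in the argument of the logarithm. In the worst case over graphs, the logarithm matches too.

**Theorem 4.5.** *Let $n\ge1$, $T\ge2$, $\rho>0$ and $0<\eta\le1/20$. Consider problems with $T$ tasks, degrees at most $\rho$, and a loss that is quadratic in $z$.*

*(i) Put $\Lambda'=\ln\big(\max\{1,T/(1+\rho)\}/\eta\big)$. For every estimator there is a problem on which, with probability at least $\eta$,*
$$\max_t\sup_x|\tilde f_t(x)-f_t^\star(x)|\ge cR\sqrt{\min\{T,1+\rho\}}\;\varepsilon(\rho,\Lambda').$$

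*(ii) For the practical solution, the same holds with $\Lambda$ in place of $\Lambda'$.*

Theorems 4.3 and 4.5(ii) establish (1). If $T\ge(1+\rho)^2$ or $\eta\le1/(1+\rho)$, then $\Lambda\le3\Lambda'$, so the practical solution is also minimax optimal among all estimators. The lower bounds are proved in Appendix C.

### 4.4. Relation with Existing Bound

Let $\gamma=\gamma_2B/\gamma_1$. Tracking the constants in [19, Appendix B] gives
$$D_t\le CR\,T^{5/2}\gamma^{1/2}\big(\ln(T/\eta)/n\big)^{1/4}$$
for differentiable losses. For $\gamma\ge1$ and unit similarities on the edges, Theorem 4.3 gives the following bounds for all convex losses.

| Task graph | $\nu_t$ | Bound on $D_t/(CR)$ |
|---|---|---|
| complete | $(1+T\gamma)/(1+\gamma)$ | $T\sqrt{\gamma\Lambda/n}$ |
| at most $k$ neighbors per task | at most $1+k\gamma$ | $k\gamma\sqrt{\Lambda/n}$ |
| ring | of order $\min\{T,\sqrt\gamma\}$ | $\gamma^{3/4}\sqrt{\Lambda/n}$ |

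The last row uses $\Omega_{tt}=T^{-1}\sum_{j<T}\big(1+4\gamma\sin^2(\pi j/T)\big)^{-1}$.

## 5. The SVM Implementation

The algorithm of [19] uses the hinge loss with an unpenalized bias, and so falls outside their convergence theorem. Our proof of Theorem 4.3 uses only that $\ell_t$ is continuous, convex and nonnegative, with $\ell_t(0)\le U$. These properties hold with $U=1$ for
$$\ell_t(f)=\min_{b\in\mathbb R}\frac1n\sum_i\big(1-y_{ti}(f(x_i)+b)\big)_+.$$
The theorem therefore applies to the functions $f_t$ computed by that algorithm.

The event in the proof depends only on the inputs that define $\hat P$. If i.i.d. unlabeled inputs are added to the penalty, the theorem holds with $n$ equal to the total number of inputs.

## 6. Conclusion

We have determined, up to universal constants, the worst-case cost of using the empirical distribution in the square integrable task penalty. The cost does not depend on smoothness of the loss. Once $T$ exceeds $1+\rho$, further tasks increase it only through a logarithm.

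Two questions remain. One is the exact rate for a task whose degree is much smaller than $\rho$. The other is whether a different estimator can remove the additive $\ln(1+\rho)$ separating $\Lambda$ from $\Lambda'$.

## References

[1] Aronszajn, N., 1950. Theory of reproducing kernels. Transactions of the American Mathematical Society 68.

[2] Bandeira, A., Boedihardjo, M., 2021. The spectral norm of Gaussian matrices with correlated entries. arXiv:2104.02662.

[3] Bandeira, A., Boedihardjo, M., van Handel, R., 2023. Matrix concentration inequalities and free probability. Inventiones Mathematicae 234.

[4] Buchholz, A., 2001. Operator Khintchine inequality in non-commutative probability. Mathematische Annalen 319.

[5] Chebotarev, P., Shamis, E., 1997. The matrix-forest theorem and measuring relations in small social groups. Automation and Remote Control 58.

[6] Chen, J., Sanz-Alonso, D., 2026. Concentration inequalities for sample cross-covariances. arXiv:2605.16733.

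[7] Evgeniou, T., Micchelli, C., Pontil, M., 2005. Learning multiple tasks with kernel methods. Journal of Machine Learning Research 6.

[8] García Trillos, N., Murray, R., 2019. A maximum principle argument for the uniform convergence of graph Laplacian regressors. arXiv:1901.10089.

[9] Koppel, A., Paternain, S., Richard, C., Ribeiro, A., 2017. Decentralized online learning with kernels. arXiv:1710.04062.

[10] Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

[11] Minsker, S., 2017. On some extensions of Bernstein's inequality for self-adjoint operators. Statistics and Probability Letters 127.

[12] Nash, J., 1958. Continuity of solutions of parabolic and elliptic equations. American Journal of Mathematics 80.

[13] Pilanci, M., Wainwright, M., 2016. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. Journal of Machine Learning Research 17.

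[14] Rosenberg, D., Bartlett, P., 2007. The Rademacher complexity of co-regularized kernel classes. In: AISTATS.

[15] Rudelson, M., 1999. Random vectors in the isotropic position. Journal of Functional Analysis 164.

[16] Schnoor, E., Tiomoko, M., Jung, A., 2026. A large-dimensional analysis of least-squares federated learning via generalized total variation minimization. arXiv:2610.20075.

[17] Tsybakov, A., 2009. Introduction to Nonparametric Estimation. Springer.

[18] Wan, Z., Vlaski, S., 2026. Decentralized multitask learning over learned task graphs. arXiv:2608.26989.

[19] Wu, W., Li, H., Hu, Y., Jin, R., 2010. Multi-task learning: Multiple kernels for multiple tasks. Technical Report MSR-TR-2010-87, Microsoft Research.

[20] Wu, W., Li, H., Hu, Y., Jin, R., 2011. Multi-task learning in square integrable space. In: AAAI.

## Appendix A. Proof of Theorem 4.2

Let $\xi_i$ be independent standard Gaussians. We use the noncommutative Khintchine inequality [4]: for symmetric matrices $H_i$ and an integer $p\ge1$,
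$$\mathbb E\operatorname{tr}\Big(\sum_i\xi_iH_i\Big)^{2p}\le(2p-1)!!\,\operatorname{tr}\Big(\sum_iH_i^2\Big)^p\le p^p\operatorname{tr}\Big(\sum_iH_i^2\Big)^p.\tag{6}$$

**Lemma A.1.** *Let $A_1,\dots,A_n$ be real matrices of a common size, and suppose that*

*(a) $\Sigma=\sum_iA_i^\top A_i$ satisfies $\Sigma\preceq\alpha I$ and $\operatorname{tr}\Sigma\le r\alpha$;*

*(b) $\sum_iA_iA_i^\top\preceq\beta I$;*

*(c) $\|\sum_iz_iA_i\|_F^2\le\beta|z|^2$ for all $z\in\mathbb R^n$.*

*Then $M=\sum_i\xi_iA_i$ satisfies, for $p=1,2,4,8,\dots$,*
$$\mathbb E\operatorname{tr}(M^\top M)^p\le r\big(\sqrt\alpha+\sqrt{p\beta}\big)^{2p}.$$

*Proof.* Rescale so that $\beta=1$. Let $\tilde A_j$ be the vertical stack of $A_j^\top A_1,\dots,A_j^\top A_n$. We first show that $(\tilde A_j)$ satisfies (a)–(c) with the same constants.

Condition (a) holds because
$$\sum_j\tilde A_j^\top\tilde A_j=\sum_iA_i^\top\Big(\sum_jA_jA_j^\top\Big)A_i\preceq\Sigma.$$
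For (c), put $A=\sum_jz_jA_j$. Then
$$\Big\|\sum_jz_j\tilde A_j\Big\|_F^2=\operatorname{tr}\Big(A^\top\sum_iA_iA_i^\top A\Big)\le\|A\|_F^2\le|z|^2.$$
For (b), take block vectors $u=(u_i)$ and $v=(v_j)$. Put $U_k=\sum_iu_i(k)A_i$ and $V_l=\sum_jv_j(l)A_j$, and let $e_k$ be the unit vectors. By Cauchy–Schwarz and (c) for $(A_i)$,
$$\sum_j\langle u,\tilde A_jv_j\rangle=\sum_{i,j}\langle A_ju_i,A_iv_j\rangle=\sum_{k,l}\langle V_le_k,U_ke_l\rangle\le\Big(\sum_l\|V_l\|_F^2\sum_k\|U_k\|_F^2\Big)^{1/2}\le|u||v|.$$
Thus the block row $(\tilde A_1,\dots,\tilde A_n)$ has norm at most one, which is (b).

We now induct on $p$, over all such families at once. The case $p=1$ follows from (a). Write $|||X|||_p=(\mathbb E\operatorname{tr}|X|^p)^{1/p}$, and let $M'=\sum_i\xi_i'A_i$ be an independent copy of $M$. The pair $(M+M',M-M')/\sqrt2$ has the law of $(M,M')$. Jensen's inequality therefore gives
$$|||M^\top M-\Sigma|||_{2p}\le|||M^\top M-M'^\top M'|||_{2p}=|||M^\top M'+M'^\top M|||_{2p}.$$
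The last matrix is $\sum_i\xi_i'H_i$, where $H_i=M^\top A_i+A_i^\top M$. Put $\tilde M=\sum_j\xi_j\tilde A_j$. Since $(X+X^\top)^2\preceq2XX^\top+2X^\top X$,
$$\sum_iH_i^2\preceq2M^\top M+2\sum_iA_i^\top MM^\top A_i=2M^\top M+2\tilde M^\top\tilde M.$$
Apply (6) conditionally on $M$, and then the induction hypothesis to $M$ and $\tilde M$. Together with $\operatorname{tr}\Sigma^{2p}\le r\alpha^{2p}$, this yields
$$|||M^\top M|||_{2p}\le r^{1/(2p)}\big(\alpha+2\sqrt p(\sqrt\alpha+\sqrt p)\big)\le r^{1/(2p)}\big(\sqrt\alpha+\sqrt{2p}\big)^2.\qquad\square$$

*Proof of Theorem 4.2.* Let $\kappa_x=\kappa(\cdot,x)$ and $\Gamma=\mathbb E\,\kappa_x\otimes\kappa_x$. For $0<b\le a$, define
$$\psi_i=(\Gamma+a^{-1})^{-1/2}\kappa_{x_i},\qquad \phi_i=(\Gamma+b^{-1})^{-1/2}\kappa_{x_i},\qquad Z_b=\Big\|\sum_i(\psi_i\otimes\phi_i-\mathbb E\,\psi_i\otimes\phi_i)\Big\|.$$
The reproducing property gives
$$n|(P-\hat P)(gh)|\le Z_b\,(Pg^2+\|g\|^2/a)^{1/2}(Ph^2+\|h\|^2/b)^{1/2}.\tag{7}$$

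We have $\|\psi_i\|^2\le a$ and $\|\phi_i\|^2\le b$. Put $S=n+Z_a$. Since $\mathbb E\,\psi_i\otimes\psi_i\preceq I$, we have $\sum_i\psi_i\otimes\psi_i\preceq SI$. The same holds for the $\phi_i$, which are the images of the $\psi_i$ under a single contraction.

Condition on the sample, and write $A_i=\psi_i\phi_i^\top$ in orthonormal bases of the two finite-dimensional spans. Then
$$\sum_iA_i^\top A_i\preceq aSI,\qquad \operatorname{tr}\sum_iA_i^\top A_i\le nab\le a^2S,\qquad \sum_iA_iA_i^\top\preceq bSI,$$
$$\Big\|\sum_iz_iA_i\Big\|_F^2=\sum_k\Big\|\sum_iz_i\phi_i(k)\psi_i\Big\|^2\le S\sum_iz_i^2\|\phi_i\|^2\le bS|z|^2.$$
So Lemma A.1 applies with $\alpha=aS$, $\beta=bS$ and $r=a$.

Choose a power of two $p\in[\lambda,2\lambda)$. Then $a^{1/(2p)}\le\sqrt e$. Symmetrization costs a factor $2$ in the $L^{2p}$ norm, and replacing random signs by Gaussians costs $\sqrt{\pi/2}$ [10]. Hence
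$$\|Z_b\|_{L^{2p}}\le\sqrt{2\pi e}\,\big(\sqrt a+\sqrt{pb}\big)\big(n+\|Z_a\|_{L^{2p}}\big)^{1/2}.$$

First take $b=a$. Since $pa\le2n$, the finite number $z=\|Z_a\|_{L^{2p}}$ satisfies $z^2\le137n(n+z)$, so $z\le138n$. Next take $b=a/\lambda$, so that $pb\le2a$. This gives $\|Z_b\|_{L^{2p}}\le118\sqrt{an}$. By Markov's inequality, $Z_b\le321\sqrt{an}$ except with probability $e^{-2p}\le e^{-2\lambda}$. Substituting in (7) finishes the proof. $\square$

## Appendix B. Proofs of Theorems 4.1 and 4.3

**Lemma B.1.** *For every probability measure $\mu$, every $h$ and every task $r$,*
$$\mathcal E_r^\mu(h)\le2\sum_t\Omega_{rt}\Big(\|h_t\|^2+\sum_sw_{st}\,\mu[(h_t-h_s)h_t]\Big).$$

*Proof.* Put $u_t=\mu h_t^2\le\|h_t\|^2$. Since $2(h_t-h_s)h_t=h_t^2-h_s^2+(h_t-h_s)^2$, twice the bracket is at least
$$((I+\mathcal L)u)_t+\|h_t\|^2+\sum_sw_{st}\,\mu(h_t-h_s)^2.$$
Multiply by $\Omega_{rt}\ge0$, sum over $t$, and use $\Omega(I+\mathcal L)u=u$. $\square$

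**Lemma B.2.** *Fix $r$ and put $\omega_t=\Omega_{rt}$. Let $\sum'$ run once over each edge $\{s,t\}$ in the component of $r$, named so that $\omega_t\ge\omega_s$. Then*
$$\sum_tw_{st}\omega_t\le(1+\rho)\omega_s\quad\text{for all }s,\qquad {\sum}'w_{st}\frac{(\omega_t-\omega_s)^2}{\omega_t}\le\ln T.$$

*Proof.* The first claim follows from the equation $(1+\rho_s)\omega_s-\sum_tw_{st}\omega_t=\mathbb 1(s=r)$. For the second, use $1-x\le-\ln x$ with $x=\omega_s/\omega_t$. Summing within the component, the left side is at most
$${\sum}'w_{st}(\omega_t-\omega_s)(\ln\omega_t-\ln\omega_s)=\sum_t(\mathcal L\omega)_t\ln\omega_t=\ln\omega_r-\sum_t\omega_t\ln\omega_t.$$
This is at most $\ln T$, because $\omega$ is a probability vector. $\square$

*Proof of Theorem 4.1.* Let $f$ minimize (3). Move $f_t$ a small step toward $h\in\mathcal H_t$ and use convexity of $\ell_t$. Letting the step tend to zero gives
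$$2\langle f_t,f_t-h\rangle+2\sum_sw_{st}\,\mu[(f_t-f_s)(f_t-h)]\le\ell_t(h)-\ell_t(f_t).\tag{8}$$
For $h=0$ the right side is at most one, so Lemma B.1 gives $\mathcal E_r^\mu(f)\le1$.

Now add (8) for $f^\star$ with $h=\hat f_t$ to (8) for $\hat f$ with $h=f_t^\star$. The losses cancel, and rearranging gives
$$\|\Delta_t\|^2+\sum_sw_{st}P[(\Delta_t-\Delta_s)\Delta_t]\le\sum_sw_{st}(P-\hat P)[(\hat f_t-\hat f_s)\Delta_t].$$
Lemma B.1 turns this into (4). $\square$

*Proof of Theorem 4.3.* Put $a=1+\rho$, $\zeta=C_0\sqrt{a/n}$ and $n_0=4C_0^2a\Lambda$. Let $\mathcal G_{st}$ be the RKHS of $(\kappa_s+\kappa_t)/2$. By the theorem on sums of kernels [1], it contains $h_s+h_t$ for $h_s\in\mathcal H_s$ and $h_t\in\mathcal H_t$, with
$$\|h_s+h_t\|_{st}^2\le2\|h_s\|^2+2\|h_t\|^2.$$
If $n\ge n_0$, we work on the event that (5) holds with $\lambda=\Lambda$ in every $\mathcal G_{st}$. Its complement has probability at most $\binom T2e^{-2\Lambda}<\eta$. If $n<n_0$, the argument is deterministic.

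Let $E^2=\max_r\mathcal E_r^P(\Delta)$. Fix a maximizing $r$, and put $\omega_t=\Omega_{rt}$ and $g_{ts}=\hat f_t-\hat f_s$. The definition of the energy and Theorem 4.1 give, for all $t$,
$$P\Delta_t^2\le E^2,\qquad D_t^2\le\|\Delta_t\|^2\le\nu_tE^2,\qquad \|f_t^\star\|^2\le\nu_t,\qquad\|\hat f_t\|^2\le\nu_t.\tag{9}$$

*Case 1: $\rho>1$ and $n\ge n_0$.* Group the terms of (4) by edges, and put
$$h_{ts}=\omega_t\Delta_t-\omega_s\Delta_s=\omega_s(\Delta_t-\Delta_s)+(\omega_t-\omega_s)\Delta_t.$$
By (5) and Cauchy–Schwarz,
$$E^2\le2{\sum}'w_{st}(P-\hat P)(g_{ts}h_{ts})\le2\zeta\sqrt{S_1S_2},$$
where
$$S_1={\sum}'w_{st}\omega_t\Big(Pg_{ts}^2+\frac{\|g_{ts}\|_{st}^2}a\Big),\qquad S_2={\sum}'\frac{w_{st}}{\omega_t}\Big(Ph_{ts}^2+\frac{\Lambda\|h_{ts}\|_{st}^2}a\Big).$$

Since $\zeta\sqrt\Lambda\le1/2$, inequality (5) with $h=g$ implies $Pg^2+\|g\|^2/a\le2(\hat Pg^2+\|g\|^2/a)$. The first part of Lemma B.2 then gives
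$$S_1\le2\sum_{s,t}w_{st}\omega_t\hat Pg_{ts}^2+\frac4a\sum_{s,t}w_{st}\omega_t\big(\|\hat f_t\|^2+\|\hat f_s\|^2\big)\le8\,\mathcal E_r^{\hat P}(\hat f)\le8.$$

For $S_2$, use the second expression for $h_{ts}$ in the $L^2$ term and the first in the RKHS term. As $\omega_s\le\omega_t$,
$$\begin{aligned}S_2\le{}&{\sum}'w_{st}(\omega_s+\omega_t)P(\Delta_t-\Delta_s)^2+2{\sum}'w_{st}\frac{(\omega_t-\omega_s)^2}{\omega_t}P\Delta_t^2\\&+\frac{2\Lambda}a\sum_t\rho_t\omega_t\|\Delta_t\|^2\\ \le{}&E^2+2E^2\ln T+2\Lambda E^2\le5\Lambda E^2.\end{aligned}$$
The middle term was bounded by (9) and the second part of Lemma B.2. It follows that $E\le13\zeta\sqrt\Lambda\le C\varepsilon(\rho,\Lambda)$. Both conclusions now follow from (9).

*Case 2: $\rho>1$ and $n<n_0$.* Here $\varepsilon(\rho,\Lambda)\ge1/(4C_0)$, while (9) gives $\|\Delta_t\|\le2\sqrt{\nu_t}$.

*Case 3: $\rho\le1$.* Let $\theta$ be the supremum of $|(P-\hat P)(gh)|$ over all pairs $s\ne t$ and all $g,h$ in the unit ball of $\mathcal G_{st}$. Always $\theta\le2$, and (5) gives $\theta\le2\zeta\sqrt\Lambda$ when $n\ge n_0$.

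By (2) and (9), $\|g_{ts}\|_{st}^2\le8$. Also $\|\Delta_t\|_{st}^2\le2\|\Delta_t\|^2$. Hence (4) gives
$$E^2\le8\rho\theta\sum_t\omega_t\|\Delta_t\|\le8\rho\theta E.$$
Thus $E\le8\rho\theta\le C\varepsilon(\rho,\Lambda)$, and (9) completes the proof. $\square$

## Appendix C. Proofs of Theorems 4.4 and 4.5

We use the following standard facts about Kullback–Leibler divergence [17, Chapter 2].

* For $n$ Bernoulli observations with means $u$ and $q$, $\mathrm{KL}\le n(u-q)^2/(q(1-q))$.
* For any event $G$, $Q_0(G^c)+Q_1(G)\ge\frac12e^{-\mathrm{KL}(Q_1\|Q_0)}$ (Bretagnolle–Huber).
* For any event $G$, $\mathrm{KL}(Q_1\|Q_0)\ge Q_1(G)\ln(1/Q_0(G))-\ln2$ (data processing).
* If $\mathrm{KL}(Q_j\|Q_0)\le\kappa$ for $j=1,\dots,m$, every test among $Q_1,\dots,Q_m$ has average error at least $1-(\kappa+\ln2)/\ln m$ (Fano).

### Proof of Theorem 4.4

Define
$$\chi=\min\Big\{2\sum_{s\ne t}z_s^2+z^\top\mathcal Lz:\ z_t=1\Big\},\qquad \sigma=\frac1{8\sqrt{1+\chi}},\qquad q=\frac1{16(1+\rho_t)}.$$
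Then $\nu_t\le1+\chi\le1+\rho_t$ and $q\le\sigma/2$.

Let $\mathcal X=\{0,1\}$, and let $P_u$ give mass $u$ to the point $1$. Task $t$ has kernel $\psi(x)\psi(x')$, where $\psi(x)=\sigma-x$, and label $\operatorname{sign}\psi(x)$. Every other task has the constant kernel $1$ and label $1$. The loss is $(y-z)^2$.

Write $f_t=v\psi$ and $f_s=v_s$. Task $s\ne t$ contributes $2(v_s-\frac12)^2+\frac12$ through its loss and norm, and
$$P_u(f_t-f_s)^2=(v(\sigma-u)-v_s)^2+v^2u(1-u).$$
Minimizing (3) over the $v_s$ leaves, up to a constant,
$$-2v\hat P|\psi|+v^2\big(1+\hat P\psi^2+\rho_tu(1-u)\big)+\chi\big(v(\sigma-u)-\tfrac12\big)^2.$$
For a fixed sample, the ideal coefficient is therefore $v(u)=F(u)/Q(u)$, where
$$F(u)=\hat P|\psi|+\tfrac12\chi(\sigma-u),\qquad Q(u)=1+\hat P\psi^2+\rho_tu(1-u)+\chi(\sigma-u)^2.$$

On $[0,q]$, the function $F$ is nonincreasing and $F\ge\sigma(1+\chi/4)\ge\sqrt{\nu_t}/32$. On the same interval, $Q\le3$ and $Q'\ge\rho_t(1-2q-2\sigma)\ge\rho_t/2$. Thus, for every sample,
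$$v(u)-v(q)\ge\sqrt{\nu_t}\,\rho_t(q-u)/576.$$

Given $\lambda>0$, put $h=\min\{1,\sqrt{(1+\rho_t)\lambda/n}\}$ and $u=q(1-h)$. Since $|\psi(1)|\ge7/8$, we obtain, with $c_1=4\cdot10^{-5}$,
$$|f^\star_{t,P_u}(1)-f^\star_{t,P_q}(1)|\ge2c_1\sqrt{\nu_t}\,\varepsilon(\rho_t,\lambda),\qquad \mathrm{KL}(P_u^n\|P_q^n)\le\lambda/15.\tag{10}$$
The labels carry no further information, being fixed functions of $x$.

Take $\lambda=\ln(1/\eta)$. Let $G$ be the event that $|\tilde f_t(1)-f^\star_{t,P_q}(1)|<c_1\sqrt{\nu_t}\,\varepsilon(\rho_t,\lambda)$. The claimed error occurs on $G^c$ under $P_q$, and on $G$ under $P_u$. By Bretagnolle–Huber, one of these two probabilities is at least $\eta^{1/15}/4\ge\eta$. $\square$

### Proof of Theorem 4.5(i)

Put $k=\min\{T-1,\lceil\rho\rceil\}$ and $m=\lfloor T/(k+1)\rfloor$. Form $m$ disjoint stars, each with $k$ leaves and edge weights $\rho/k$. Leave the other tasks isolated. Each center has degree $\rho$ and
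$$\nu_t=1+\frac{k\rho}{k+\rho}\ge\frac12\min\{T,1+\rho\}.$$
Since $T\le4m(1+\rho)$, we have $\Lambda'\le3\max\{\ln m,\ln(1/\eta)\}$. If $m\le1/\eta$, Theorem 4.4 proves the claim.

Otherwise $m>20$. Let $\mathcal X=\{0,1\}^m$, and give star $j$ the preceding construction on coordinate $j$, with $\lambda=\ln m$. Under $P^{(0)}$ the coordinates are independent with mean $q$. Under $P^{(j)}$ the mean of coordinate $j$ is changed to $u$.

By (10), for every sample the ideal solutions for $P^{(1)},\dots,P^{(m)}$ are pairwise separated by $2c_1\sqrt{\nu_t}\,\varepsilon(\rho,\ln m)$. An estimator with less than half this error identifies $j$. By Fano's inequality, identification fails under some $P^{(j)}$ with probability at least $1-1/15-\ln2/\ln20>1/2$. $\square$

### Proof of Theorem 4.5(ii)

Since $\Lambda\le\Lambda'+2\ln(1+\rho)$, it remains to prove the bound with $\ln(1+\rho)$ in place of $\Lambda'$. Fix a large universal constant $K$. If $\rho<K$ or $n<K\rho$, then $\varepsilon(\rho,\Lambda)\le C\varepsilon(\rho,\Lambda')$, and part (i) suffices. Assume therefore that $\rho\ge K$ and $n\ge K\rho$.

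In the construction, task 1 selects a region that is underrepresented in the sample, and task 2 responds to the missing mass.

*Step 1: the distribution.* Put
$$q=\frac2\rho,\qquad h=\min\Big\{\frac12,\sqrt{\frac{\ln\rho}{36nq}}\Big\},\qquad \tau=\lfloor nq(1-h)\rfloor.$$
For large $K$ we have $nqh^2\ge160$. Let $N\sim\mathrm{Bin}(n,q)$, $\theta=\Pr(N\le\tau)$ and $\theta'=\Pr(N\le nq(1-h/4))$. Chebyshev's inequality gives $\theta\le\theta'\le1/10$.

Under $\mathrm{Bin}(n,q(1-2h))$, the event $N\le\tau$ has probability at least $1/2$, again by Chebyshev. Data processing gives
$$\ln(1/\theta)\le2(8nqh^2+\ln2)\le18nqh^2\le\tfrac12\ln\rho.$$
Hence $m=\lceil1/(4\theta)\rceil$ satisfies $m\le\sqrt\rho$, and $2mq\le1/20$ for large $K$.

Let $\mathcal X\subset\mathbb R$ be a disjoint union of points $o,o_1,\dots,o_m$ and copies $I_1,\dots,I_m$ of $[0,1]$. Give each $o_j$ and each $I_j$ mass $q$, distributed uniformly on $I_j$. The point $o$ has mass $p_0=1-2mq\ge1/2$. Write $\hat p_0=\hat P(o)$.

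Let $G_j$ be the event that $I_j$ contains at most $\tau$ sample points, every other interval contains more than $\tau$, and $\hat P(o_j)>q(1-h/4)$. Given that one cell has count $l$, the count of another is $\mathrm{Bin}(n-l,q/(1-q))$, which is stochastically decreasing in $l$. Lower-tail events for two cells are thus negatively correlated, and
$$\Pr(G_j)\ge\theta-(m-1)\theta^2-\theta\theta'\ge0.65\,\theta.$$
The $G_j$ are disjoint, and $\Pr(\hat p_0<1/2)\le1/10$ by Markov's inequality. So
$$G=\{\hat p_0\ge1/2\}\cap\bigcup_jG_j$$
has probability at least $0.65/4-1/10=1/16$.

*Step 2: the tasks.* Put $k=\min\{T-2,\lfloor1/q\rfloor\}$, so that $1+k\ge\frac14\min\{T,1+\rho\}$. Join task 1 to task 2 with weight $1/q$, and to $k$ leaf tasks with weights $1/(kq)$. All degrees are at most $\rho$. The remaining tasks are isolated and play no role.

For a small $\beta>0$, define the function spaces by the following table. In each space the norm is the Euclidean norm of the coefficients.

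| | at $o$ | at $o_j$ | at $u\in I_j$ |
|---|---|---|---|
| $f_1$ | $\sqrt q\sum_i\alpha_i$ | $\alpha_j$ | $\beta^2\alpha_ju^\tau+\beta\sum_{l<\tau}b_{jl}u^l$ |
| $f_2$ | $0$ | $v_j$ | $v_j$ |
| leaf $f_s$ | $\sqrt{kq}\,e_s$ | $0$ | $0$ |

These spaces have Mercer kernels, with diagonals at most one when $\beta$ is small. Task 1 always has label $+1$, and the others have label $-1$. Set
$$L(o,+1,z)=(1-z/\sqrt q)^2,\qquad L(x,+1,z)=\beta^{-6}z^2\quad\Big(x\in\bigcup_jI_j\Big).$$
If $k\ge1$, set $L(o,-1,z)=(1-z/\sqrt{kq})^2$. In all other cases set $L=0$. The loss of task 2 is then constant.

*Step 3: the ideal solution.* Fix a sample in $G\cap G_j$ whose points in the intervals are distinct, as holds almost surely. Let $\beta\to0$. The objective at zero is at most $T$, so the coefficients of both solutions stay bounded. In particular, $f_1=O(\beta)$ on the intervals.

For $i\ne j$, no monic polynomial of degree $\tau$ vanishes at all sample points in $I_i$. The loss there is at least a positive sample-dependent multiple of $\beta^{-2}\alpha_i^2$. Hence $\alpha_i^\star\to0$.

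On $I_j$ such a polynomial exists. For any fixed $\alpha_j$, the loss there can be made zero with coefficients $b_{jl}=O(\beta)$.

The terms involving $v_j$ tend to $2v_j^2+(\alpha_j-v_j)^2$, whose minimum is $\frac23\alpha_j^2$. Omitting constants, define
$$J(\alpha,e)=\hat p_0(1-\alpha)^2+\Big(\frac53+p_0\Big)\alpha^2+\sum_{s=1}^k\Big[\hat p_0(1-e_s)^2+e_s^2+p_0\Big(\frac\alpha{\sqrt k}-e_s\Big)^2+\frac{\alpha^2}k\Big].$$
The choice of $b_{jl}$ just described shows that the ideal objective has minimum at most $\min J+o(1)$. Dropping nonnegative terms shows that this minimum is at least $J(\alpha_j^\star,e^\star)-o(1)$. Since $J$ is strongly convex, $(\alpha_j^\star,e^\star)$ converges to its minimizer.

That minimizer is nonnegative, because taking absolute values does not increase $J$. Its first-order conditions, with $p_0,\hat p_0\in[1/2,1]$, give $e_s\ge1/6$ and $6\alpha\ge1/2+\sqrt k/12$. Therefore
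$$\lim_{\beta\to0}\alpha_j^\star\ge\sqrt{1+k}/72.$$

*Step 4: the discrepancy.* For $\mu\in\{P,\hat P\}$, the first-order condition in $v_j$ reads
$$v_j=r_\mu\alpha_j+O(\beta),\qquad r_\mu=\frac{\mu(o_j)}{q+\mu(o_j)+\mu(I_j)}\le1.$$
Here $r_P=1/3$. On $G_j$,
$$\frac1{r_{\hat P}}\le1+\frac{2-h}{1-h/4}\le3-\frac h2,$$
so $r_{\hat P}-r_P\ge h/18$. Moreover,
$$\hat v_j-v_j^\star=r_{\hat P}(\hat\alpha_j-\alpha_j^\star)+(r_{\hat P}-r_P)\alpha_j^\star+O(\beta).$$
Evaluating tasks 1 and 2 at $o_j$ gives, almost surely on $G$,
$$\liminf_{\beta\to0}\,(D_1+D_2)\ge h\sqrt{1+k}/1296.$$

The law of the sample does not depend on $\beta$. By Fatou's lemma, there is a fixed $\beta>0$ for which $D_1+D_2\ge h\sqrt{1+k}/1300$ with probability at least $1/20\ge\eta$. Finally, $h\ge c\,\varepsilon(\rho,\ln(1+\rho))$ and $1+k\ge\frac14\min\{T,1+\rho\}$, which proves the claim. $\square$
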